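# Global Stabilization of Age-Structured Competing Populations by Species-Blind Harvesting: An Exact Criterion at High Fecundity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harvesting devices can often select by age but not by species. This paper treats $n$ competing age-structured populations with a maturation delay and a common last fertile age. The only input is one scalar, nonnegative effort, acting on all species through the same fixed age selectivity (the gear). What it can achieve is decided by one condition: no net maternity function may lie below a weighted geometric mean of the others. If the condition holds, a suitable gear steers the species to any prescribed positive proportions, for every competition network and positive initial state. Suppose also that the common fecundity level is high enough, or that the intrinsic growth rates are equal and positive. Then the gear can be chosen so that every coexistence equilibrium satisfying a generic spectral condition is globally asymptotically and locally exponentially stabilized by bounded sampled-data state feedback. If the condition fails, there are competition networks for which no species-blind input achieves either goal, even one that is sign-indefinite and freely distributed in age. The design separates the species into nearly pure birth cohorts, which are then harvested individually.

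## 1 Introduction

Interacting age-structured populations are described by nonlinear integro-partial differential equations (IPDEs) with positive states. They are usually actuated by removal, and the means of removal is seldom specific. A net or a phase-specific drug distinguishes young from old much more readily than one species from another.

For two competitors, Veil, Krstic, McNamee and Sawodny [1] note that a common harvest acts on the product of the densities and not on their ratio. They therefore harvest one species only, and they leave networks of $n$ species as an open direction. Their observation concerns a harvest that is also blind to age. The question here is whether age structure can replace the ability to tell species apart.

**Feedback control related work.** Karafyllis and Krstic [2] globally stabilized one population by splitting its dynamics into an ordinary differential equation (ODE) and a stable renewal equation. With this splitting, regional results under positive inputs were obtained for a jointly harvested predator–prey pair [3] and for the selectively harvested competitors [1]. Robustness of the predator–prey design to parameter errors is studied in [4]. Bargo and Simporé [5] give a global backstepping design for $n$ species in cyclic competition, with one species actuated. For unstructured chemostats, a common dilution can make two species coexist [6]. These designs do not use differences in life history as a means of actuation.

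That idea does appear in resonance chemotherapy [7, 8], where a periodic phase-specific drug favors one cell population over another with a different cycle time. It is the closest precedent for the present design.

**Contribution.** Let $m_i$ be the net maternity function of species $i$. The species is called *dominated* if $m_i\le\prod_{j\ne i}m_j^{c_j}$ for some probability vector $c$. Under Assumption 1 below, Theorem 2 shows that three properties are equivalent:

1. No species is dominated.
2. One species-blind effort controls all species proportions, in every competition network.
3. At sufficiently high fecundity, one bounded nonnegative species-blind effort globally stabilizes every regular coexistence equilibrium of every competition network.

Regularity is a generic Hautus-type condition. High fecundity is not needed when the intrinsic growth rates are equal and positive, but it cannot be dropped in general. The results hold for the full IPDE, and the gear depends on neither the network nor the target.

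The gear is designed rather than given. The feedback uses the model and the full state at sampling times, and it may lead the populations through very low densities. The fecundity threshold and the effort bound are not optimized.

| Work | Species | Interaction | Actuation | Result |
|---|---|---|---|---|
| [2] | 1 | – | Dilution | Global |
| [3] | 2 | Predator–prey | Shared, age-blind | Regional |
| [1] | 2 | Competition | One species | Regional |
| [5] | $n$ | Cyclic competition | One species | Global |
| Here | $n$ | Any competition network | Shared, fixed age selectivity | Global, under the conditions above |

Three known ideas are used. The obstruction is a Hölder argument of the kind in Kingman's convexity theorem [9] and its age-structured version [10]. Lemma 2 is an instance of the duality between undominated strategies and best responses [11]. The passage from controllability to sampled feedback is in the spirit of [12]. The new ingredient is the cohort separation in Proposition 1.

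*Organization.* Section 2 sets up the model. Section 3 proves the obstruction and constructs the gear. Section 4 restores competition and proves the main theorem. Section 5 gives examples.

## 2 Population Model

For $n\ge2$ and $a\in[0,A]$, consider

$$
\begin{aligned}
x_i'+\dot x_i&=-\big[\mu_i(a)+p_i(t)+u(a,t)\big]x_i,\\
p_i(t)&=\sum_{j=1}^n\int_0^A b_{ij}(\alpha)x_j(\alpha,t)\,d\alpha,\\
x_i(0,t)&=g\int_0^A k_i(a)x_i(a,t)\,da .
\end{aligned}\tag{1}
$$

Primes and dots denote age and time derivatives. The constant $g\ge1$ is a common *fecundity level*. The input is *species-blind*: the same $u$ enters every equation. A *competition kernel* is a matrix $b=(b_{ij})$ of nonnegative $L^\infty$ functions with no zero row. The plant of [1] has $n=2$ and $b_{11}=b_{22}=0$.

**Assumption 1.** The $\mu_i\ge0$ are bounded and measurable, and the $k_i\ge0$ are continuous. There is $a_0\in(0,A)$ with $k_i=0$ on $[0,a_0]$ for all $i$. Also, $\int_a^Ak_i>0$ for all $i$ and all $a<A$.

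The net maternity functions and the intrinsic growth rates $\zeta_i$ (at $g=1$) are defined by

$$m_i(a)=k_i(a)e^{-\int_0^a\mu_i},\qquad \int_0^Am_i(a)e^{-\zeta_ia}\,da=1 .$$

All positive results use inputs of the form

$$u(a,t)=h(a)U(t).\tag{2}$$

The *gear* $h\in L^\infty$ is nonnegative and not almost everywhere constant. The *effort* $U$ is scalar, nonnegative, measurable and bounded.

The state space and its metric are

$$\mathcal X=\{x:\ \ln x_i\in L^\infty(0,A)\ \forall i\},\qquad d(x,\tilde x)=\max_i\|\ln(x_i/\tilde x_i)\|_\infty .$$

Solutions are taken along characteristics, and inequalities in age hold almost everywhere. On $\mathbb R^n$, $|\cdot|$ is the maximum norm.

### 2.1 Equilibrium

An *equilibrium* is a stationary pair $(x^*,U^*)$ of (1), (2) with $x^*\in\mathcal X$ and $U^*>0$. Writing $\kappa_i>0$ for the stationary value of $p_i$, one finds

$$x_i^*(a)=x_i^*(0)e^{-\int_0^a(\mu_i+U^*h+\kappa_i)},\qquad \int_0^A\tilde k_i=1,\qquad \sum_j\lambda_{ij}=\kappa_i,\tag{3}$$

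where $\tilde k_i=gk_ix_i^*/x_i^*(0)$ and $\lambda_{ij}=\int_0^Ab_{ij}x_j^*$. The middle equation is the Lotka–Sharpe condition [13]. It identifies $\kappa_i$ as the growth rate of species $i$ under $U^*$ without competition. Conversely, (3) defines an equilibrium. Set $\Lambda=(\lambda_{ij})$.

### 2.2 System Transformation

Let $y$ be the *competition-free solution*, that is, the solution of (1) with $p_i\equiv0$ and the same input and initial state. Then

$$x_i=e^{-P_i}y_i,\qquad \dot P_i=p_i=\sum_je^{-P_j}\int_0^Ab_{ij}y_j,\qquad P_i(0)=0 .\tag{4}$$

During a time step of length $a_0$, all parents were already present at the start of the step. This determines $y$ step by step, and (4) then determines $x\le y$ for all time.

The same steps and Gronwall's inequality give two further facts on bounded time intervals. Solutions depend continuously on the initial state and on $u\in L^\infty$. They stay in a bounded subset of $\mathcal X$ if the initial states and inputs range over bounded sets. The equations for $y$ are decoupled, linear and order preserving.

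**Lemma 1 (Mixing).** *Let $m\ge0$ be continuous on $[0,A]$ and not identically zero. Consider*

$$z'+\dot z=0,\qquad z(0,t)=\int_0^Am(a)z(a,t)\,da,\qquad z(\cdot,0)=z_0\in L^\infty,\tag{5}$$

*and put $F_m[z]=\int_0^Az(a)\big(\int_a^Am\big)\,da$.*

*(a) For every sufficiently large $T_1$ there is $C$ such that $C^{-1}F_m[z_0]\le z(\cdot,T_1)\le CF_m[z_0]$ for all $z_0\ge0$.*

*(b) If $\int m=1$, then $\Pi=F_m/F_m[1]$ is conserved, and $\|z(\cdot,t)-\Pi[z_0]\|_\infty\le Me^{-\sigma t}\|z_0\|_\infty$ for some $M,\sigma>0$.*

*Proof.* This is classical renewal theory. Extend $m$ by zero. Then $z(0,\cdot)=f+G*f$, where $f(t)=\int z_0(a)m(a+t)\,da$ and $G=\sum_{k\ge1}m^{*k}$. The function $f$ is supported in $[0,A]$ and has integral $F_m[z_0]$, and $G$ is locally bounded.

If $m>0$ on $(\alpha,\beta)$, then for $k\ge2$ the function $m^{*k}$ is continuous, and it is positive on $(k\alpha,k\beta)$. These intervals cover a half-line $[T_0,\infty)$. Hence $G$ has a positive lower bound on each compact subset of that half-line, and (a) holds for $T_1\ge T_0+2A$.

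In (b), conservation follows by integration by parts, and constants are solutions. Applying (a) to $z_0-\inf z_0$ and to $\sup z_0-z_0$ gives

$$\operatorname{osc}z(\cdot,T_1)\le(1-F_m[1]/C)\operatorname{osc}z_0 .$$

The oscillation is nonincreasing, so iteration proves the claim. ∎

Given an equilibrium, let $\Pi_i$ be the functional of Lemma 1(b) for $m=\tilde k_i$. As in [1, 2], write

$$x_i=x_i^*e^{\eta_i}(1+\psi_i),\qquad \eta_i=\ln\Pi_i[x_i/x_i^*].$$

While $U=U^*$, each $\psi_i$ solves (5) with $m=\tilde k_i$ and $\Pi_i[\psi_i]=0$, and

$$\dot\eta_i=\kappa_i-p_i=\sum_j\lambda_{ij}(1-e^{\eta_j})-\sum_je^{\eta_j}\int_0^Ab_{ij}x_j^*\psi_j .\tag{6}$$

For other efforts the input also drives $\psi$, in contrast to [1, 2].

## 3 Control Design

**Definition 1.** Species $i$ is *dominated* if there are weights $c_j\ge0$, $j\ne i$, with $\sum c_j=1$ and

$$m_i(a)\le\prod_{j\ne i}m_j(a)^{c_j}\quad\text{for all }a\in[0,A]\qquad(0^0=1).$$

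**Limits of a Species-Blind Input.** A dominated species cannot be helped by harvesting unless the competition shelters it.

**Theorem 1.** *Let Assumption 1 hold and let species $i$ be dominated with weights $c$. Put $\Delta_l=b_{il}-\sum_jc_jb_{jl}$, and suppose that for some $C>0$*

$$\Delta_l\ge0\ \text{ for } l\ne i,\qquad \Delta_i\ge-C\Delta_l\ \text{ whenever }c_l>0 .\tag{7}$$

*Define $\hat x_l=x_le^{\int_0^a\mu_l}$ and $Q(x)=\operatorname{ess\,sup}_a\ \hat x_i/\prod_j\hat x_j^{c_j}$. For all small $q>0$, the set $\{Q\le q\}$ is forward invariant for every $g$ and every locally bounded input $u(a,t)$ of either sign.*

*Consequently, no state of $\mathcal X$ can be approached from all initial states. From some initial states, the totals $\int x_l$ can never all be made equal.*

*Proof.* For the competition-free solution, $\hat y_i/\prod\hat y_j^{c_j}$ is constant along characteristics, because $u$ cancels. If this ratio is at most $Q_0$ at all fertile ages, Hölder's inequality gives

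$$\hat y_i(0,t)=g\int m_i\hat y_i\le Q_0\,g\int\prod_j(m_j\hat y_j)^{c_j}\le Q_0\prod_j\hat y_j(0,t)^{c_j}.$$

Proceeding in steps of length $a_0$ yields $Q(y(t))\le Q(y(0))$. By (4),

$$Q(x(t))\le\bar Q(t):=Q(x(0))\exp\Big(-\int_0^t\sum_l\int_0^A\Delta_lx_l\,da\,dt'\Big).$$

The arithmetic–geometric mean inequality gives $x_i\le C'Q(x)\sum c_lx_l$, where $C'$ depends only on the mortalities. By (7), $\sum_l\Delta_lx_l\ge0$ whenever $Q(x)\le1/(CC')$. Thus the continuous function $\bar Q$ is nonincreasing while it is below $1/(CC')$. This proves invariance.

The function $Q$ is continuous and positive on $\mathcal X$, so any given state lies outside the closed, nonempty set $\{Q\le q\}$ for small $q$. On that set $\int x_i\le C'q\sum c_l\int x_l$, which excludes equal totals if $C'q<1$. ∎

**A Cohort Separation Design.** For the rest of this section competition is neglected. The first observation is that an undominated species outperforms all others along a suitable sequence of parental ages.

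**Lemma 2.** *If species $j$ is not dominated, there is a finite list of ages $a_r\in(a_0,A)$ with $\prod_rm_j(a_r)>2\prod_rm_i(a_r)$ for all $i\ne j$.*

*Proof.* Let $\Omega=\{m_j>0\}$, and let $I$ be the set of $i\ne j$ with $m_i>0$ on all of $\Omega$. If $I\ne\emptyset$, consider the convex cone generated by the vectors $\big(\ln(m_j(a)/m_i(a))\big)_{i\in I}$, $a\in\Omega$.

If this cone missed the open positive orthant, separation would give a probability vector $c$ with $m_j\le\prod_{i\in I}m_i^{c_i}$ on $\Omega$, and hence everywhere. So the cone meets the open orthant. By openness and scaling, some combination with nonnegative integer coefficients lies in it. This gives a list in $\Omega$ with $\prod m_j>\prod m_i$ for all $i\in I$.

For each remaining $i\ne j$, choose an age in $\Omega$ at which $m_i=0$. Append these ages to sufficiently many copies of the list. The required inequalities then hold, and by continuity an age equal to $A$ may be lowered slightly. ∎

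**Definition 2.** Fix $g$, a gear, and a reference state $x^\circ\in\mathcal X$. An *$(R,K,E)$-family* consists of efforts $U_s$, $s\in[-R,R]^n$, on a common finite time interval, with $s\mapsto U_s\in L^\infty$ continuous. It is required that the competition-free solution from $x^\circ$ satisfies, at the final time,

$$\big|\ln(y_i/x_i^\circ)-s_i+K\big|\le E\qquad\text{for all }i\text{ and all ages}.$$

Thus $R$ is the range over which each species can be moved independently, $K$ is a common loss, and $E$ is the error. By linearity and order preservation,

$$|\ln(y_i/x_i^\circ)-\beta_i|\le D\ \text{ initially}\ \Longrightarrow\ |\ln(y_i/x_i^\circ)-\beta_i-s_i+K|\le D+E\ \text{ finally}.\tag{8}$$

In particular, $k$ repetitions of $U_{s/k}$ form a $(kR,kK,kE)$-family.

The gear will have a strong juvenile part and a weak adult part:

$$h=h_J+\varepsilon h_A,\qquad h_J=\rho^{-1}\mathbf 1_{[0,\rho]},\qquad x_i^\circ(a)=e^{-\int_0^a(\mu_i+h_J\ln g)} .\tag{9}$$

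Here $\rho<a_0/10$, and $h_A$ is the indicator of finitely many intervals in $(a_0,A)$. With $z_i=y_i/x_i^\circ$ and $V=U-\ln g$, the competition-free system becomes

$$z_i'+\dot z_i=-(Vh_J+\varepsilon Uh_A)z_i,\qquad z_i(0,t)=\int_0^Am_iz_i .\tag{10}$$

**Proposition 1 (Cohort separation).** *Let Assumption 1 hold and let no species be dominated. There is $E_1$, depending only on the $m_i$, with the following property. For every $R>0$ there are $\rho$, $h_A$ and $K\ge R+E_1+1$ such that, for every $g\ge1$ and all sufficiently small $\varepsilon>0$, the gear (9) has an $(R,K,E_1)$-family.*

*Proof.* One lineage of narrow birth cohorts is kept for each species, and all other cohorts are removed. Lineage $j$ reproduces at the ages of Lemma 2 and so becomes nearly pure in species $j$. The parameters are chosen in the order $T,\rho,L,\varepsilon$, and only $\varepsilon$ depends on $g$. Fix $T_1\ge2A$ for which Lemma 1(a) holds for every $m_i$.

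**Step 1: Birth times.** Extend the list of species $j$ periodically to $a_{j,0},a_{j,1},\dots$, and let $\mathcal A$ be the finite set of all ages used. Choose $t_{j,0}\in(A-a_0,A)$ so that no difference $t_{j,0}-t_{j',0}$, $j\ne j'$, belongs to the countable additive group generated by $\mathcal A$. Put $t_{j,r+1}=t_{j,r}+a_{j,r}$, and note that $t_{j,1}>A$.

Let $T>2A$ differ from all $t_{j,r}$, and let $N_j\ge1$ be the last index with $t_{j,N_j}<T$. Require that $10\rho$ be smaller than $a_0$, $A-a_0$, $A-\max\mathcal A$, all $A-t_{j,0}$, all $T-t_{j,N_j}$, and all the positive numbers

$$|t_{j,r}-t_{j',r'}-\alpha|,\qquad j\ne j',\quad r\le N_j,\quad r'\le N_{j'},\quad \alpha\in\mathcal A\cup\{0\}.\tag{11}$$

On $I_{j,r}=[t_{j,r},t_{j,r}+\rho]$, define the births of species $i$ in an isolated lineage by

$$w_i^{j,0}(t)=\int_{t+\rho}^Am_i,\qquad w_i^{j,r}(t)=\int_{I_{j,r-1}}m_i(t-\tau)\,w_i^{j,r-1}(\tau)\,d\tau .$$

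Put $W_{ij}=\int_{I_{j,N_j}}w_i^{j,N_j}$. For fixed $T$, continuity gives

$$\lim_{\rho\to0}\rho^{-N_j-1}W_{ij}=\Big(\int_{t_{j,0}}^Am_i\Big)\prod_{r<N_j}m_i(a_{j,r}).$$

The limit is positive for $i=j$. By Lemma 2, the limit for $i\ne j$ divided by that for $i=j$ tends to zero as $T\to\infty$. Hence $T$ and then $\rho$ can be fixed so that

$$W_{jj}>0,\qquad W_{ij}\le e^{-2R}W_{jj}\quad(i\ne j).\tag{12}$$

**Step 2: Gear and effort.** Let $h_A$ be the indicator of $\bigcup_{\alpha\in\mathcal A}[\alpha+3\rho,\alpha+4\rho]$. Put $\theta_{j,-1}=0$, $\theta_{j,r}=t_{j,r+1}$ for $0\le r<N_j$, and $\theta_{j,N_j}=T$. Thus $\theta_{j,r}$ is the time at which cohort $I_{j,r}$ is needed as a parent. For large $L$, define

$$v_{j,r}=L(\theta_{j,r}-\theta_{j,r-1})+\begin{cases}0,&r<N_j,\\ \ln W_{jj}-s_j,&r=N_j.\end{cases}$$

These numbers are nonnegative for all $|s|\le R$ once $L$ is large. Set $U_s=\ln g+V$, where

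$$V(t)=\begin{cases}
v_{j,r} &\text{on the gates }[t_{j,r},\,t_{j,r}+2\rho],\ \ 0\le r\le N_j,\\
\varepsilon^{-2}&\text{on the strikes }[t_{j,r}+3\rho,\,t_{j,r}+5\rho],\ \ 1\le r\le N_j,\\
\varepsilon^{-1/2}&\text{elsewhere on }[0,T],\\
0&\text{on }(T,T+T_1].
\end{cases}$$

The gates and strikes are pairwise disjoint and lie in $(0,T)$.

**Step 3: The limit $\varepsilon\to0$.** Let $S_\varepsilon(\tau,t)\in[0,1]$ be the survival factor in (10), up to time $t$, of the cohort born at time $\tau$. The births $Y_i^\varepsilon=z_i(0,\cdot)$ satisfy

$$Y_i^\varepsilon(t)=\int_{t-A}^{t-a_0}m_i(t-\tau)S_\varepsilon(\tau,t)Y_i^\varepsilon(\tau)\,d\tau,\qquad Y_i^\varepsilon=1\ \text{ on }[-A,0).\tag{13}$$

Outside the strikes $\varepsilon U\to0$, so in the limit adults are removed only during strikes. Strike $(j,r)$ reaches an adult cohort $\tau$ only if

$$\tau\in[t_{j,r}-\alpha-\rho,\ t_{j,r}-\alpha+2\rho]\quad\text{for some }\alpha\in\mathcal A .$$

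By (11), it spares the cohorts $I_{j',r'}$ with $j'\ne j$. It also spares $I_{j,r}$, whose ages then lie in $[2\rho,5\rho]$. Each cohort in $I_{j,r-1}$ suffers a removal rate of at least $\varepsilon^{-1}$ for a time $\rho$.

Therefore $S_\varepsilon$ converges, uniformly in $s$, to a limit $S_0$ described as follows.

- Cohorts with $\tau\le-\rho$ are not harvested, since they die before the first strike. Cohorts with $\tau\ge T$ are not harvested either.
- Cohorts with $\tau\in(-\rho,T)$ outside all $I_{j,r}$ are removed as juveniles, by time $T$ at the latest.
- Cohorts in $I_{j,r}$ pass the juvenile part with the factor $e^{-v_{j,r}}$. If $r<N_j$, they are then untouched until $\theta_{j,r}+3\rho$ and gone by $\theta_{j,r}+5\rho$. If $r=N_j$, they are not harvested again.

Let $Y^0$ solve (13) with $S_0$. The $Y^\varepsilon$ are uniformly bounded. Dominated convergence, in time steps of length $a_0$, gives $\sup_s|Y^\varepsilon(t)-Y^0(t)|\to0$ for each $t$, and hence in $L^1(0,T+T_1)$.

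For $t\ge T+A$, only cohorts $\tau\ge T$ enter (13), and for these $S_\varepsilon\to1$ uniformly. Thus the convergence is uniform on $[T+A,T+T_1]$. Since $T_1\ge2A$, the final state $z(\cdot,T+T_1)$ converges uniformly in age and in $s$.

**Step 4: Decoupling of the lineages.** The claim is that

$$e^{L\theta_{j,r-1}}Y_i^0\to w_i^{j,r}\quad\text{as }L\to\infty,\ \text{ uniformly on }I_{j,r}\text{ and in }s.\tag{14}$$

For $r=0$ there is equality, because only the cohorts $\tau\le-\rho$ are both alive and fertile during $I_{j,0}$. For $r\ge1$, argue by induction in the order of the times $t_{j,r}$.

The initial population is dead during $I_{j,r}$. By Step 3, a lineage cohort $I_{j',r'}$ can contribute births there only if $\theta_{j',r'}\ge t_{j,r}$. Equality holds only for the intended parent $I_{j,r-1}$. By induction, the density of $I_{j',r'}$ after the juvenile harvest is $O(e^{-L\theta_{j',r'}})$. That of the parent is $e^{-Lt_{j,r}}\big(w_i^{j,r-1}+o(1)\big)$.

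Multiply (13) by $e^{Lt_{j,r}}=e^{L\theta_{j,r-1}}$. Only the parent's contribution survives as $L\to\infty$, which proves (14).

**Step 5: The final state.** At time $T$, the limit population consists of the $n$ cohorts $I_{j,N_j}$, all younger than $\max\mathcal A$. By (14), the mass of $z_i$ in cohort $I_{j,N_j}$ is

$$e^{s_j-LT}\big(W_{ij}/W_{jj}+o(1)\big).$$

Put $K=LT$ and fix $L$ large. By (12), this mass lies in $[\tfrac12,2]\,e^{s_i-K}$ for $j=i$, and it is at most $2e^{s_i-K}$ for $j\ne i$. Consequently the limit state satisfies

$$\frac12\int_{\max\mathcal A}^Am_i\ \le\ e^{K-s_i}F_{m_i}[z_i(\cdot,T)]\ \le\ 2n\int_0^Am_i .$$

After time $T$ the limit system is (5). Lemma 1(a) gives $|\ln z_i(\cdot,T+T_1)-s_i+K|\le E_0$, where $E_0$ does not depend on $R,T,\rho,L$ or $g$.

Take $E_1=E_0+1$, and take $L$ so large that also $K\ge R+E_1+1$. By Step 3, the bound holds with $E_1$ for all small $\varepsilon>0$. ∎

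It remains to recover the common loss $K$ with an error that does not grow with $K$.

**Proposition 2 (Regrowth).** *Let Assumption 1 hold and let no species be dominated. In each of the following cases, some gear (9) has an $(R,0,E)$-family with $R>E$:*

*(a) $g\ge g^*$, where $g^*$ depends only on the $m_i$;*

*(b) $g=1$ and $\zeta_1=\dots=\zeta_n=\zeta>0$.*

*Proof.* It suffices to find an effort that takes $z\equiv1$ to a state with $|\ln z_i-K|\le E_2$, where $E_2$ depends only on the $m_i$. One then applies Proposition 1 with $R=E_1+E_2+1$ and appends this effort. By (8), the result is an $(R,0,E_1+E_2)$-family.

(a) Let $g^*=e^K$. Take $V=-K$ on $[0,a_0/2]$, followed by $V=0$ for a time $T_1$. Then $0\le U\le\ln g$.

First let $\varepsilon=0$. Up to time $a_0/2$ no fertile cohort has been affected, so the births equal $\bar m_i=\int m_i$. At time $a_0/2$ one has $z_i\le e^K\max(1,\bar m_i)$ at all ages, and $z_i=e^K\bar m_i$ on $[a_0/4,a_0/2]$. Thus $e^{-K}F_{m_i}[z_i]$ lies between positive constants that depend only on $m_i$, and Lemma 1(a) gives the required bound. For small $\varepsilon>0$, the additional removal rate is at most $\varepsilon\ln g$ and increases the error by at most one.

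(b) Take $U=0$ for a time $K/\zeta$. Comparison with the solution $e^{\zeta(t-a)}$ gives $E_2=\zeta A$. ∎

## 4 Stability With Nonzero Competition

Two elementary facts will be used.

First, let $\Gamma:[-R,R]^n\to\mathbb R^n$ be continuous, with $|\Gamma(s)-s|\le E'<R$. Then

$$\text{every }q\in\mathbb R^n\text{ with }|q|\le R-E'\text{ is a value of }\Gamma .\tag{15}$$

This is Brouwer's theorem applied to $s\mapsto s-\Gamma(s)+q$.

Second, a gear (9) satisfies $\int_0^{a_0}h=1$. A constant effort $U_1\ge0$ with $ge^{-U_1}\int m_i<1$ for all $i$ therefore makes all competition-free growth rates negative. Under this *thinning effort*, $x\le y$ tends to zero uniformly in age, and uniformly on bounded sets of initial states.

**Proposition 3 (Global approach).** *Let Assumption 1 hold, and let a gear (9) have an $(R,0,E)$-family with $R>E$. Fix any competition kernel and any equilibrium. There is $\bar U$ such that, for every $\delta>0$, every initial state can be steered into $\{d(x,x^*)\le2\delta\}$ with $0\le U\le\bar U$. For fixed $\delta$, the time needed is bounded on bounded subsets of $\mathcal X$.*

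*Proof.* By Lemma 1(a), there are $T^*$ and $D$ such that applying $U^*$ for a time $T^*$ to any state gives $\|\ln(1+\psi_i)\|_\infty\le D$ for all $i$. A state satisfying this bound is called *mixed*.

**Step 1: Exact moves at low density.** By repeating the family, it may be assumed that

$$R-1\ \ge\ E':=E+D+2d(x^\circ,x^*)+T^*\max_i\kappa_i+1 .$$

Start from a mixed state with levels $\eta$. Apply $U_s$, and then $U^*$ for a time $T^*$. The final state is mixed, and its levels $\eta^+(s)$ depend continuously on $s$.

By (8), the final levels of the competition-free solution differ from $\eta+s$ by at most $E'-1$. That solution is bounded by $Ce^{\max_i\eta_i}$ throughout, uniformly in $s$. By (4), there is $H$ such that $\max_i\eta_i\le-H$ implies $0\le P_i\le1$. In that case $|\eta^+(s)-\eta-s|\le E'$.

By (15), every increment $q$ with $|q|\le1$ can be realized exactly. Iterating along a line segment, any mixed state with levels in $(-\infty,-H]^n$ can be steered to a mixed state with any other levels in that set.

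**Step 2: Reaching low density.** Apply the thinning effort for long enough, and then $U^*$ for a time $T^*$. This gives a mixed state with $\max_i\eta_i\le-H$. On a bounded set of initial states one duration suffices, and the resulting levels are bounded.

**Step 3: Return to the equilibrium.** Solve

$$\dot{\bar\eta}_i=\sum_j\lambda_{ij}(1-e^{\bar\eta_j}),\qquad\bar\eta_i(0)=-\delta,$$

backward in time. While all $\bar\eta_j\le-\delta$, one has $\nu\le\dot{\bar\eta}_i\le\kappa_i$, where $\nu=(1-e^{-\delta})\min_i\kappa_i>0$. Hence $\bar\eta$ exists for all $t\le0$, and $\bar\eta_i(t)\le-\delta+\nu t$.

For large $\Theta$, Steps 1 and 2 lead to a mixed state with levels $\bar\eta(-\Theta)$. Label that time $-\Theta$, and apply $U^*$ until time $0$. Lemma 1(b) gives $\|\psi_i(t)\|_\infty\le Ce^{-\sigma(t+\Theta)}$. As long as $|\eta-\bar\eta|\le1$, equation (6) yields

$$|\dot\eta-\dot{\bar\eta}|\le Ce^{\nu t}\big(|\eta-\bar\eta|+e^{-\sigma(t+\Theta)}\big).$$

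The function $e^{\nu t}$ is integrable on $(-\infty,0]$. Gronwall's inequality therefore gives

$$|\eta-\bar\eta|\le C'\Theta e^{-\min(\nu,\sigma)\Theta},$$

with $C'$ independent of $\Theta$ and of the mixed state. For large $\Theta$ this is below one, so the estimate holds up to time $0$. Increasing $\Theta$ if necessary gives $d(x,x^*)\le2\delta$ at that time.

Only $U_1$, $U^*$ and the $U_s$ were used, which provides $\bar U$. The number of moves in Step 1 is bounded on bounded sets of initial states. ∎

The local analysis requires a spectral condition. Put $(\mathcal L\chi)_i=\sum_j\int b_{ij}x_j^*\chi_j$. For $\operatorname{Re}\omega>0$, let $\Phi^\omega=(\Phi^\omega_j)_j$ solve

$$(\Phi_j^\omega)'+\omega\Phi_j^\omega=-h,\qquad\Phi_j^\omega(0)=\int_0^A\tilde k_j\Phi_j^\omega .$$

The solution exists and is unique because $|\int\tilde k_je^{-\omega a}da|<1$.

**Definition 3.** An equilibrium is *regular* if $\Lambda$ has no eigenvalue on the imaginary axis, and each eigenvalue $-\omega$ with $\operatorname{Re}\omega>0$ is simple and has a left eigenvector $\ell$ with $\ell^\top\mathcal L\Phi^\omega\ne0$.

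This says that the effort acts on each unstable mode. Their number is not restricted.

**Lemma 3 (Genericity).** *Fix a gear and an equilibrium $(x^*,U^*)$. Among the competition kernels having this equilibrium, those for which it is regular are open and dense in the $L^\infty$ topology.*

*Proof.* These kernels form the convex set defined by $b\ge0$ and $\sum_j\lambda_{ij}=\kappa_i$. The functions $\Phi^\omega$ do not depend on $b$. Openness follows from the continuity of the spectrum and of simple eigenvectors.

For density, choose a kernel $b'$ in the set with positive constant entries, whose matrix has distinct eigenvalues in the open right half-plane. One is obtained by slightly perturbing a nonnegative triangular matrix with row sums $\kappa_i$ and distinct positive diagonal entries.

Let $\beta_i$ be the eigenvalues of the matrix belonging to $(1-t)b+tb'$. The product $\prod_{i<j}(\beta_i-\beta_j)^2\prod_{i\le j}(\beta_i+\beta_j)$ is a polynomial in $t$ that is nonzero at $t=1$. For small $t>0$, the eigenvalues are therefore simple and off the imaginary axis, and the kernel has a positive lower bound.

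Now add a small $\tilde b$ with $\int\tilde b_{ij}x_j^*=0$ for all $i,j$. This leaves $\Lambda$ unchanged. No $\Phi_j^\omega$ is constant, because $h$ is not. So each of the finitely many equations $\ell^\top\mathcal L\Phi^\omega=0$ confines $\tilde b$ to a proper affine subspace, and an arbitrarily small $\tilde b$ avoids them all. ∎

**Lemma 4 (Local contraction).** *For a regular equilibrium there are $T_s,\delta_0,C>0$ with the following property. If $d_0=d(x(0),x^*)\le\delta_0$, some effort with values in $[0,2U^*]$ gives $d(x(t),x^*)\le Cd_0$ on $[0,T_s]$ and $d(x(T_s),x^*)\le d_0/2$.*

*Proof.* With $\chi_i=x_i/x_i^*-1$ and $\tilde U=U-U^*$,

$$\chi_i'+\dot\chi_i=-\big(h\tilde U+(\mathcal L\chi)_i\big)(1+\chi_i),\qquad\chi_i(0,t)=\int\tilde k_i\chi_i .$$

The linearization omits the factor $1+\chi_i$. Its solution is $\phi(a,t)+\xi(t)$, where $\phi$ solves the linearization without the term $\mathcal L\chi$, and

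$$\dot\xi=-\Lambda\xi-\mathcal L\phi,\qquad\xi(0)=0 .$$

Let $\tilde U$ be supported in $[0,1]$. By Lemma 1(b), $\phi$ converges exponentially to a constant vector $\phi^\infty$. The vector $\tilde\xi=\xi+\phi^\infty$ satisfies $\dot{\tilde\xi}=-\Lambda\tilde\xi-\mathcal L(\phi-\phi^\infty)$. Its component in the stable subspace of $-\Lambda$ therefore decays exponentially.

For an unstable pair $(\omega,\ell)$, suppose that the Laplace transform of $\phi$ satisfies $\ell^\top\mathcal L\hat\phi(\omega)=0$. Then

$$\ell^\top\xi(t)=\int_t^\infty e^{\omega(t-t')}\ell^\top\mathcal L\phi(t')\,dt'\ \longrightarrow\ \omega^{-1}\ell^\top\Lambda\phi^\infty=-\ell^\top\phi^\infty$$

exponentially, so $\ell^\top\tilde\xi$ decays as well.

Let $\phi^0$ be the solution $\phi$ for $\tilde U=0$. Then $\hat\phi(\omega)=\hat\phi^0(\omega)+\Phi^\omega\int_0^1e^{-\omega t}\tilde U\,dt$, and the conditions become

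$$\int_0^1e^{-\omega t}\tilde U(t)\,dt=-\frac{\ell^\top\mathcal L\hat\phi^0(\omega)}{\ell^\top\mathcal L\Phi^\omega}.$$

The exponentials are linearly independent, and the conditions are symmetric under conjugation. Hence they have a real solution $\tilde U$ that depends linearly and boundedly on $\chi_0=\chi(\cdot,0)$.

With this input, the linearized solution is bounded by $Ce^{-\sigma t}\|\chi_0\|_\infty$ for some $C,\sigma>0$. Choose $T_s\ge1$ with $Ce^{-\sigma T_s}\le1/4$. By Gronwall's inequality, the nonlinear solution differs from it by $O(\|\chi_0\|_\infty^2)$ on $[0,T_s]$. Finally, $d(x,x^*)=(1+o(1))\|\chi\|_\infty$ near $x^*$, and $|\tilde U|\le U^*$ for small $\delta_0$. ∎

**Definition 4.** An equilibrium is *globally stabilizable* if there are $T_s,\bar U,\sigma>0$, a class $\mathcal K$ function $\gamma$, and a map $\mathcal F:\mathcal X\to L^\infty([0,T_s];[0,\bar U])$ such that the sampled-data feedback

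$$U(lT_s+t)=\mathcal F\big(x(lT_s)\big)(t),\qquad 0\le t<T_s,\quad l=0,1,\dots,$$

yields, for all initial states in $\mathcal X$,

$$d(x(t),x^*)\le\gamma\big(d(x(0),x^*)\big)\,e^{-\sigma t},\qquad t\ge0 .\tag{16}$$

**Theorem 2.** *Let Assumption 1 hold. The following are equivalent.*

1. *No species is dominated.*
2. *For every $g\ge1$ there is a gear such that, for every competition kernel, every initial state in $\mathcal X$ can be steered in finite time, by a bounded nonnegative effort, to any prescribed positive proportions $\int x_1:\dots:\int x_n$.*
3. *For every sufficiently large $g$ there is a gear such that, for every competition kernel, every regular equilibrium is globally stabilizable.*

*In addition:*

4. *If $\zeta_1=\dots=\zeta_n>0$, then (1) holds exactly when the $m_i$ are pairwise distinct. In that case the conclusion of (3) holds already for $g=1$. It persists, with the same gear, under sufficiently small sup-norm perturbations of the $k_i$ and $\mu_i$ that preserve Assumption 1 with the same $a_0$.*

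*Proof.* **Claim 1 implies Claim 2.** Apply Proposition 1 with $R=E_1+1$. Thin the population until $x_i\le\delta x_i^\circ$ for all $i$, and restart the clock. For $|s|\le kR$, apply $U_{s/k}$ a total of $k$ times.

Since $K\ge R+E_1+1$, the competition-free solution is at most $\delta e^{-l}x^\circ$ after $l$ repetitions. Summing a geometric series in (4) gives $P_i\le C\delta$, with $C$ independent of $k$ and $s$. Fix $\delta\le1/C$. By (8), the final state satisfies

$$\Big|\ln\int_0^Ax_i+kK-s_i\Big|\le kE_1+C',$$

where $C'$ depends on the thinned state but not on $k$. By (15), the vector $(\ln\int x_i+kK)_i$ takes every value of norm at most $k-C'$. Taking $k$ large gives any prescribed proportions.

**Claim 1 implies Claim 3.** Let $g\ge g^*$ and take the gear of Proposition 2(a). For a regular equilibrium, take $T_s,\delta_0$ from Lemma 4 and $\bar U\ge2U^*$ from Proposition 3. Put $\mathcal N=\{d(x,x^*)\le\delta_0\}$.

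Let $\mathcal V(x)$ be the least $l\ge0$ for which some effort with values in $[0,\bar U]$ brings $x$ into $\mathcal N$ at time $lT_s$. This function is finite and bounded on bounded sets. Indeed, Proposition 3 leads into an arbitrarily small ball around $x^*$. From a small enough ball, $U^*$ keeps the state in $\mathcal N$ until the next sampling time.

For $x\in\mathcal N$, let $\mathcal F(x)$ be the effort of Lemma 4. For $x\notin\mathcal N$, let it be the first period of an effort attaining $\mathcal V(x)$. Outside $\mathcal N$, the function $\mathcal V$ drops by at least one per period. Inside $\mathcal N$, the distance to $x^*$ at least halves per period.

Put $\sigma=(\ln2)/T_s$. The supremum of $e^{\sigma t}d(x(t),x^*)$ over $t\ge0$ and $d(x(0),x^*)\le B$ is then finite for each $B$. It is nondecreasing in $B$ and is $O(B)$ as $B\to0$. It therefore has a class $\mathcal K$ majorant, which proves (16).

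**Claims 2 and 3 each imply Claim 1.** Suppose that species $i$ is dominated. Take positive constants $b_{il}$ and $b_{li}$ for $l\ne i$, and set all other entries to zero. Then $\Delta_l=b_{il}>0$ for $l\ne i$. Hence (7) holds for this kernel and for all nearby kernels. By Theorem 1, Claim 2 fails.

Next, take any $g$ with $g\int m_l>1$ for all $l$, and any gear. For small $U^*>0$, all growth rates $\kappa_l$ are positive. Define $x^*$ by (3) with $x_l^*(0)=1$, and choose the above constants so that the row sums of $\Lambda$ equal the $\kappa_l$. By Lemma 3, this equilibrium is regular for a nearby kernel. By Theorem 1 it is not globally stabilizable for that kernel, so Claim 3 fails.

**Claim 4.** If two of the $m_i$ coincide, each dominates the other. Conversely, let $\zeta$ be the common growth rate. The functions $f_i=m_ie^{-\zeta a}$ are continuous probability densities, and domination gives

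$$f_i\le\prod f_j^{c_j}\le\sum c_jf_j .$$

Both ends have integral one, so equality holds throughout. This forces $f_j=f_i$ whenever $c_j>0$.

For pairwise distinct $m_i$, Proposition 2(b) gives an $(R,0,E)$-family with $R>E$ at $g=1$. Its efforts are uniformly bounded on a fixed time interval. By Gronwall's inequality, small perturbations of $k_i,\mu_i$ therefore preserve the inequality $R>E$. The proof of Claim 3 used only the existence of such a family. ∎

The necessity statement concerns all networks at once. For an individual network, Theorem 1 applies when (7) holds.

## 5 Examples

**Two competing predators.** Let $n=2$ and $b_{11}=b_{22}=0$, as in [1]. Suppose that Assumption 1 holds and that $C^{-1}b_{12}\le b_{21}\le Cb_{12}$. Every equilibrium is a saddle with $\omega=\sqrt{\kappa_1\kappa_2}$, and it is regular exactly when

$$\sqrt{\kappa_2}\int b_{12}x_2^*\Phi_2^\omega\ne\sqrt{\kappa_1}\int b_{21}x_1^*\Phi_1^\omega .$$

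If $m_1-m_2$ does not change sign, Theorem 1 rules out global stabilization by any species-blind input. If it changes sign, a suitable gear globally stabilizes every regular equilibrium for large $g$, and for $g=1$ when $\zeta_1=\zeta_2>0$.

In the latter cases the shared input achieves more than the selective one can. In the notation of [1], with $\psi=0$, selective harvesting gives

$$\dot\eta_1=\lambda_2(1-e^{\eta_2}),\qquad\dot\eta_2=\zeta_2-u-\lambda_1e^{\eta_1}.$$

No input $u\ge0$ leads out of the quadrant $\{\eta_2<0,\ \lambda_1e^{\eta_1}>\zeta_2\}$.

**Many species with one trade-off.** Let $f_1\ne f_2$ be probability densities that satisfy the conditions on $k_i$ in Assumption 1. Take

$$m_i=e^{\zeta a}\big(\vartheta_if_1+(1-\vartheta_i)f_2\big),\qquad \zeta>0,$$

with distinct $\vartheta_i\in[0,1]$. These life histories span a space of dimension only two. Nevertheless, Claim 4 applies for every $n$.

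**The fecundity condition cannot simply be dropped.** Let $n=2$, $g=1$, $b_{11}=b_{22}=0$, and let $b_{12},b_{21}$ be positive constants. Take $\int m_1=2$ and $m_2=\varphi m_1$. Here $\varphi\ge\frac12$ is continuous, equals $\frac12$ at one fertile age, and equals $10$ outside a short interval around that age. Neither species is dominated, and equilibria exist for small $U^*>0$.

If the interval is short enough, $\int e^{2\beta a}m_1/\varphi\le1$ for some $\beta>0$. Put $\tilde Q(x)=\operatorname{ess\,sup}e^{-\beta a}\hat x_1/\hat x_2^{1/2}$. For $u\ge0$, the ratio $e^{\beta(t-a)}\hat y_1/\hat y_2^{1/2}$ does not increase along characteristics. By the Cauchy–Schwarz inequality,

$$\int m_1e^{\beta a}\hat y_2^{1/2}\le\Big(\int m_2\hat y_2\Big)^{1/2},$$

so an upper bound on this ratio is inherited by newborns. As in Theorem 1,

$$\tilde Q(x(t))\le\tilde Q(x(0))\exp\int_0^t\big(\tfrac12p_2-p_1-\beta\big)\,dt'.$$

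Since $p_2\le C\tilde Qp_1^{1/2}$, the integrand is at most $C'\tilde Q^2-\beta$. Small sublevel sets of $\tilde Q$ are thus invariant, and no nonnegative species-blind input stabilizes an equilibrium globally.

## 6 Conclusion

Under Assumption 1, a single species-blind effort with a suitable gear controls the composition of every competition network exactly when no life history is dominated by a geometric mean of the others. At high fecundity, the same condition characterizes global stabilizability of all regular equilibria with bounded nonnegative effort. For equal positive growth rates, pairwise distinct life histories suffice. Open problems include the sharp fecundity threshold, the criterion for a prescribed gear, and output-feedback designs that keep the densities above a given floor.
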